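# Optimal Convergence Rates for Multiway Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio cuts and normalized cuts divide a sample into clusters by cutting its neighborhood graph. We determine the exponent at which their optimal values converge, for any number of clusters. For $n$ points drawn from a positive $C^2$ density on the $d$-dimensional torus, the best polynomial bandwidth gives an error of at most $n^{-1/(d+1)+o(1)}$ if $d\ge3$ and $n^{-2/7+o(1)}$ if $d=2$. The limiting partition need not be smooth, unique, or stable. We prove a matching lower bound at every polynomial bandwidth when three clusters meet along a set of positive $(d-2)$-dimensional measure. Finally, we show that this situation occurs in every dimension and for every number of clusters above two.

## 1 Introduction

Graph-based clustering joins nearby data points by edges and looks for a balanced partition that cuts few of them. The standard objectives are the ratio cut (Hagen and Kahng 1992) and the normalized cut (Shi and Malik 2000), and spectral clustering is their relaxation. When the data are a random sample, the optimal cut estimates a partition of the underlying space with small boundary area relative to volume.

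The consistency of this estimate is well understood, but its accuracy is not. The available rate concerns two clusters and is not claimed to be optimal (García Trillos, Murray, and Thorpe 2022). For three or more clusters, we know of no published rate. Two features make the problem hard. First, the cut is minimized over all labelings of the sample, so it adapts to the noise on many length scales. Second, the limiting partition is singular wherever three clusters meet.

We find the exponent of the error at every polynomial bandwidth. Let $\varepsilon$ be the connection radius and $k=n\varepsilon^d$. Up to a factor $n^{o(1)}$, the error is at most
$$\varepsilon+k^{-2/3}\quad(d=2),\qquad\qquad \varepsilon+k^{-1}\quad(d\ge3).$$

**Method.** We turn an optimal graph partition into a continuum partition of nearly the same cost. To do so, we average the labels over small balls and round the averages at random thresholds. The radius of the balls is about $\sqrt\varepsilon$ in most places and shrinks near points where three clusters meet.

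Two results control the loss. The first bounds the gradient of the averaged labels by the local graph cut. Its relative error is much smaller than the relative fluctuation $k^{-1/2}$ of the degrees, because an interface that bends to exploit the noise cuts additional edges. The second shows that three clusters of an optimal graph partition come close together only near a set of codimension almost two.

**Lower Bound.** Both error terms are necessary. A junction of three clusters lowers the graph cut by order $\varepsilon$, since an edge that crosses two interfaces is counted only once. Local changes adapted to the sample lower it by order $k^{-2/3}$ or $k^{-1}$. The two effects have the same sign, so they cannot cancel.

**Related Work.** García Trillos and Slepčev (2016) prove that graph total variation converges to its continuum counterpart. García Trillos et al. (2016) deduce the consistency of Cheeger cuts and multiway ratio cuts, and Müller and Penrose (2020) widen the range of bandwidths for Cheeger cuts. These results give no rates. Other studies treat a fixed set or a restricted class of smooth sets (Narayanan, Belkin, and Niyogi 2006; Arias-Castro, Pelletier, and Pudlo 2012). For a fixed smooth set, García Trillos, Slepčev, and von Brecht (2017) obtain bias $\varepsilon^2$ and fluctuation $(n\varepsilon)^{-1/2}$.

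The closest work is García Trillos, Murray, and Thorpe (2022). They mollify the labels at a single scale and obtain the rate $n^{-1/(4d+2)}$, up to logarithms, for the two-cluster Cheeger constant on a closed manifold. Their domain is more general than ours, and their balance term is different.

We use several existing techniques. These are the infiltration lemma for immiscible fluids (White 1996; Leonardi 2001), Almgren's stratification argument (see White 1997; Cheeger and Naber 2013), and the compactness method of Avellaneda and Lin (1987). Our treatment of the noise resembles the flux correctors of stochastic homogenization (Gloria, Neukamm, and Otto 2020). Rounding at random thresholds is standard for multiway cuts (Călinescu, Karloff, and Rabani 2000). The balance between bending and noise goes back to Larkin (1970), and the exponent $2/3$ also appears for distances in planar geometric graphs (Díaz et al. 2016).

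## 2 Framework

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $\rho$ be a positive $C^2$ probability density on $\mathbb T$. We observe a set $\mathcal X$ of $n$ independent draws from $\rho$. Two points are joined by an edge if their distance is at most $\varepsilon$. Degrees are of order $k:=n\varepsilon^d$. For $A\subset\mathcal X$, the rescaled cut is
$$P_n(A):=\frac{\#\{\text{edges between }A\text{ and }\mathcal X\setminus A\}}{\sigma n^2\varepsilon^{d+1}},\qquad \sigma:=\frac12\int_{|z|\le1}|z_1|\,dz .$$
We measure the size of $A$ in one of two ways:
$$V_n(A):=\frac{\#A}{n}\quad(\text{ratio cut}),\qquad V_n(A):=\frac1n\sum_{x\in A}\frac{\deg(x)}{k\,|B(0,1)|}\quad(\text{normalized cut}).$$
All results hold for both choices. Fix the number of clusters $m\ge2$. The cost of a partition $A=(A_1,\dots,A_m)$ of $\mathcal X$ is
$$J_n(A):=\sum_{a=1}^m\frac{P_n(A_a)}{V_n(A_a)},$$
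which we take to be infinite if a denominator vanishes. Let $J_n^*$ be its minimum. We call the index $a$ the *label* of the points in $A_a$.

**Assumption 1** (Polynomial Bandwidth). There is $\alpha>0$ such that $n^{-1/d+\alpha}\le\varepsilon\le n^{-\alpha}$.

**Estimation Target.** For a set $E\subset\mathbb T$ of finite perimeter with reduced boundary $\partial^*E$, let
$$P(E):=\int_{\partial^*E}\rho^2\,d\mathcal H^{d-1},\qquad V(E):=\int_E\rho^p\,dx .$$
Here $\mathcal H^s$ is Hausdorff measure, $p=1$ for the ratio cut, and $p=2$ for the normalized cut. Our target is the minimum $J^*$ of
$$J(E):=\sum_{a=1}^m\frac{P(E_a)}{V(E_a)}$$
over partitions $E=(E_1,\dots,E_m)$ of $\mathbb T$. The isoperimetric inequality keeps the volumes along a minimizing sequence away from zero. The minimum is therefore attained, by compactness and lower semicontinuity.

## 3 Clustering with Infinite Data

We first describe the optimal partitions of $\mathbb T$. All proofs are in the appendices.

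**Lemma 1** (Structure of Optimal Partitions). *Let $E$ minimize $J$. There are $c_0,r_1,C>0$ such that the following holds for all $x\in\mathbb T$ and $r\le r_1$.*

*(a) The total perimeter of the clusters in $B(x,r)$ is at most $Cr^{d-1}$.*

*(b) If $|B(x,r)\setminus(E_a\cup E_b)|\le c_0r^d$ for some labels $a,b$, possibly equal, then $|B(x,r/2)\setminus(E_a\cup E_b)|=0$.*

*(c) After a change on null sets, the clusters are open. Their common complement $\Gamma$ agrees with $\bigcup_a\partial^*E_a$ up to an $\mathcal H^{d-1}$-null set and is covered by $Cr^{1-d}$ balls of radius $r$.*

We always use these open clusters. The *junction set* $\Gamma_3$ consists of the points that lie in the closures of at least three of them. Our lower bound uses the following condition.

**Assumption 2** (Presence of Junctions). Some minimizer of $J$ has $\mathcal H^{d-2}(\Gamma_3)>0$.

In the plane, Assumption 2 only asks that three clusters meet at a point. To see its role, fix $\varepsilon$ and let $n\to\infty$. The cut of a set $E$ then converges to
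$$P_\varepsilon(E):=\frac1{2\sigma\varepsilon^{d+1}}\iint_{|x-y|\le\varepsilon}|1_E(x)-1_E(y)|\,\rho(x)\rho(y)\,dx\,dy .$$

**Proposition 1** (Bias at Junctions). *Every set of finite perimeter satisfies $P_\varepsilon(E)\le(1+C\varepsilon^2)P(E)$. If $E$ is a minimizer as in Assumption 2, there is $c>0$ such that, for all small $\varepsilon$,*
$$\sum_a\frac{P_\varepsilon(E_a)}{V(E_a)}\le J^*-c\varepsilon .$$

**Proposition 2** (Existence of Junctions). *For every $d\ge2$ and $m\ge3$, there is a positive smooth density for which Assumption 2 holds.*

## 4 Clustering with Finite Data

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Define
$$\omega:=\begin{cases}k^{-2/3}&\text{if }d=2,\\ k^{-1}&\text{if }d\ge3.\end{cases}$$

**Rate of Convergence.** Our main result places no condition on the minimizers of $J$.

**Theorem 1** (Upper Bound). *Suppose that Assumption 1 holds, and let $\eta>0$. Then w.o.p.*
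$$|J_n^*-J^*|\le n^\eta(\varepsilon+\omega).$$
*On the same event, for every minimizer $A$ of $J_n$ there is a partition $E$ of $\mathbb T$ such that $J(E)\le J^*+n^\eta(\varepsilon+\omega)$, and $A$ and $E$ assign the same label to all but $Cn\sqrt\varepsilon$ sample points.*

The second statement converts any stability inequality for $J$ into a rate for the clusters. For example, if $J-J^*$ grows quadratically in the $L^1$ distance to the set of minimizers, then $E$ is within $Cn^{\eta/2}\sqrt{\varepsilon+\omega}$ of a minimizer.

**Optimality.** The bound on $|J_n^*-J^*|$ is attained up to the factor $n^\eta$.

**Theorem 2** (Lower Bound). *Under Assumption 1, there are $c,C>0$ such that $J^*-J_n^*\ge c\,\omega-C\varepsilon$ w.o.p. If Assumption 2 also holds, there is $c>0$ such that w.o.p.*
$$J^*-J_n^*\ge c\,(\varepsilon+\omega).$$

The two theorems and the Borel–Cantelli lemma give the exact exponent.

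**Corollary 1** (Optimal Bandwidth). *Suppose that Assumption 2 holds and $\varepsilon=n^{-\beta}$ with $0<\beta<1/d$. Almost surely,*
$$J^*-J_n^*=\begin{cases}n^{-\min\{\beta,\;2(1-2\beta)/3\}+o(1)}&\text{if }d=2,\\ n^{-\min\{\beta,\;1-d\beta\}+o(1)}&\text{if }d\ge3.\end{cases}$$
*The best choice is $\beta=2/7$ if $d=2$ and $\beta=1/(d+1)$ if $d\ge3$. The error is then $n^{-\beta+o(1)}$.*

A heuristic explains the form of $\omega$. Measure lengths in units of $\varepsilon$, and bend a flat interface by a height $h\le1$ over a patch of width $L\ge1$. This raises the cut by a fraction $h^2/L^2$ and changes its noise by a fraction $hk^{-1/2}L^{-(d-1)/2}$. The best height gains $k^{-1}L^{3-d}$. For $d\ge3$, wide patches do not improve this gain. For $d=2$, the gain grows until the best height reaches one, which happens at $L=k^{1/3}$.

## 5 Conclusion

We have found the optimal exponent of convergence for the values of multiway ratio cuts and normalized cuts. It is set by a bias at junctions and by the adaptation of the cut to the sample.

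Several questions remain. Our two bounds differ by a factor $n^{o(1)}$. We treat the flat torus, and not curved manifolds or domains with boundary. Our rounding uses the smoothness of the balance term, so it does not cover the Cheeger objective. Finally, we do not claim that the resulting rate for the clusters themselves is optimal.

## A Notations and Lemmas

### A.1 Basic Notations

We fix $\eta\in(0,\alpha/10]$ and take $n$ large. Constants $c,C$ may depend on $d,m,\rho,\alpha,\eta$, and on a minimizer of $J$ once one is chosen. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. We use the standard theory of sets of finite perimeter as presented by Ambrosio, Fusco, and Pallara (2000) and Maggi (2012).

We replace $\mathcal X$ by a Poisson process of intensity $n\rho$ and keep all normalizations. This process has exactly $n$ points with probability at least $cn^{-1/2}$. Events that hold w.o.p. for it therefore hold w.o.p. in the original model.

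Write $Y=O_*(y)$ if $(\mathbb E|Y|^q)^{1/q}\le C_qy$ for every $q\ge1$. For any fixed $\eta'>0$, polynomially many such variables w.o.p. all satisfy $|Y|\le n^{\eta'}y$. We use three concentration bounds, in which $M\ge1$.

- **(C1)** If $|f|\lesssim1$ and $f$ vanishes outside a set of volume $M/n$, then $\sum_{x\in\mathcal X}f(x)-n\int f\rho=O_*(\sqrt M)$.
- **(C2)** Let $Y_1,\dots,Y_M$ be centered and $O_*(y)$. Suppose that each depends only on the points in one region and that each region meets at most $C$ others. Then $\sum_iY_i=O_*(y\sqrt M)$.
- **(C3)** Let $|f(x,y)|\lesssim1$ vanish unless $|x-y|\le\varepsilon$ and $x$ lies in a set $S$ of volume $M/n$. Put $F(x):=n\int f(x,y)\rho(y)dy$ and $Z_x:=\sum_{y\in\mathcal X\setminus\{x\}}f(x,y)-F(x)$. Then
$$\mathbb E\sum_{x\in\mathcal X}|Z_x|^q\le C_qMk^{q/2}\qquad\text{and}\qquad\sum_{x\in\mathcal X}|Z_x|=O_*(M\sqrt k).$$
Hence $\sum_{x\ne y}f(x,y)$ differs from its mean by $O_*(M\sqrt k+\sqrt M\sup|F|)$.

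The first follows from Bernstein's inequality. For the second, split the variables into boundedly many independent families and use the Marcinkiewicz–Zygmund inequality. In (C3), the moment bound follows from Mecke's formula and (C1). The next bound follows from $(\sum|Z_x|)^q\le\#(\mathcal X\cap S)^{q-1/2}(\sum|Z_x|^{2q})^{1/2}$ and the Cauchy–Schwarz inequality. The last claim follows by applying (C1) to $F$.

A *block* is a dyadic cube of $\mathbb T$ whose side lies in $(\varepsilon/(8d),\varepsilon/(4d)]$. A *fine cube* is a dyadic cube whose side lies in $(n^{-\alpha/2}\varepsilon/2,\,n^{-\alpha/2}\varepsilon]$. By (C1), w.o.p. every fine cube $U$ holds $(1+o(1))n\int_U\rho$ points, uniformly in $U$. We work on this event. In particular, all degrees are of order $k$.

For $u:\mathcal X\to[0,1]$, let $\bar u$ be the function on $\mathbb T$ that equals, on each block, the average of $u$ over that block with weights $1/\rho(x)$. Define the *cut measure*
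$$\gamma_u(S):=\frac1{\sigma n^2\varepsilon^{d+1}}\sum_{\text{edges }xy\text{ with midpoint in }S}\frac{|u_x-u_y|}{\rho(x)\rho(y)} .$$
For $u=1_A$ we have $\int\rho^2d\gamma_u=(1+O(\varepsilon))P_n(A)$.

### A.2 Basic Inequalities

**Lemma A.1.** *W.o.p. the following holds for all $u:\mathcal X\to[0,1]$ and $A\subset\mathcal X$.*

*(a) For blocks $U,U'$ with a common face, $n^{-1}\sum_{x\in U}|u_x-\bar u(x)|\lesssim\varepsilon\gamma_u(U)$ and $\varepsilon^{d-1}|\bar u(U)-\bar u(U')|\lesssim\gamma_u(U\cup U')$. In particular, $|D\bar u|(\mathbb T)\lesssim\gamma_u(\mathbb T)$.*

*(b) For $r\ge\varepsilon$ and $x_0\in\mathbb T$, $\min_{s\in\mathbb R}n^{-1}\sum_{x\in B(x_0,r)}|u_x-s|\lesssim r\,\gamma_u(B(x_0,Cr))$.*

*(c) If $\#A=tn$ with $t\le1/2$, then $P_n(A)\gtrsim t/\max\{\varepsilon,t^{1/d}\}$.*

*(d) For $u=1_A$, $|V_n(A)-\int\bar u\rho^p|\lesssim\varepsilon(1+P_n(A))$.*

*Proof.* Part (a) holds because each block has of order $k$ points and all points of $U\cup U'$ are adjacent. Part (b) follows from (a) and the Poincaré inequality for $\bar u$ on a cube. For (c), cover $\mathbb T$ with bounded overlap by balls of radius $C\max\{\varepsilon,t^{1/d}\}$. For large $C$, the set $A$ holds at most three quarters of the points in each ball. Apply (b) and sum.

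For (d), part (a) lets us replace $V_n(A)$ by $\sum_U\bar u(U)V_n(\mathcal X\cap U)$, summed over blocks. Moreover, $\mathbb EV_n(\mathcal X\cap U)=(1+O(\varepsilon^2))V(U)$. For a dyadic cube $S$ of side $s$ that is a union of blocks, (C1)–(C3) give
$$V_n(\mathcal X\cap S)-\mathbb EV_n(\mathcal X\cap S)=O_*\big(|S|k^{-1/2}(\varepsilon/s)^{d/2}\big)=O_*\big(|S|k^{-1/2}\varepsilon/s\big).$$
Write $\bar u$ as its mean plus the differences of its successive dyadic averages. The difference at side $s$ has $L^1$ norm $O(s|D\bar u|(\mathbb T))$. The fluctuations thus contribute $O(n^\eta k^{-1/2}\varepsilon\log n)(1+P_n(A))$, which is within the claimed bound. ∎

**Lemma A.2.** *Let $E\subset\mathbb T$ be a nonrandom set, possibly depending on $n$, whose topological boundary is covered by $C\varepsilon^{1-d}$ balls of radius $\varepsilon$. Then w.o.p.*
$$P_n(\mathcal X\cap E)=P_\varepsilon(E)+o(\varepsilon+\omega),\qquad V_n(\mathcal X\cap E)=V(E)+o(\varepsilon+\omega).$$

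*Proof.* The means are $P_\varepsilon(E)$ and $V(E)+O(\varepsilon^2)$. Only $O(\varepsilon^{1-d})$ blocks contribute to the cut, each with fluctuation $O_*(k^{-1/2}\varepsilon^{d-1})$ by (C3). By (C2), the total fluctuation is $O_*(k^{-1/2}\varepsilon^{(d-1)/2})$. The volume has the smaller fluctuation $O_*(k^{-1/2}\varepsilon^{d/2})$. Finally, $k^{-1/2}\varepsilon^{(d-1)/2}\le k^{-1/6}(\varepsilon+\omega)$ for every $d\ge2$. ∎

### A.3 Local Comparison of Cuts and Gradients

Let $N:=\lceil8/\eta\rceil$ and $K(z):=c_N(1-|z|^2)_+^N$, where $c_N$ makes $\int K=1$.

**Lemma A.3.** *W.o.p. the following holds for all $u:\mathcal X\to[0,1]$, $x_0\in\mathbb T$, $\ell\in[n^\eta\varepsilon,\sqrt\varepsilon]$, and $g\in\mathbb R^d$ with $|g|\le\varepsilon/\ell$. With $z=(y-x_0)/\ell$,*
$$\Big|\int K(z)(\mathrm{Id}+gz^\top)\,D\bar u(dy)\Big|\le\int K(z)(1+z\cdot g)\,\gamma_u(dy)+Cn^\eta\Big(\omega+\frac{\varepsilon^2}{\ell^2}\Big)\gamma_u(B(x_0,2\ell)).$$

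*Proof.* Lift the sample periodically to $\mathbb R^d$, with $x_0\in[0,1]^d$. In this proof we measure lengths in units of $\varepsilon$, so that $\ell$ becomes $L:=\ell/\varepsilon$. Give each point the mass $\mu_x:=1/(k\rho(x))$. The mean of the resulting measure $\mu$ is Lebesgue measure.

Let $\tau=2^{-i_*}$ be the smallest power of two with $\tau^2\ge n^\eta(\omega+L^{-2})$. Then $\sqrt\varepsilon\le\tau=o(1)$. Put $\kappa:=n^{-\eta/8}$ and $\delta:=k^{-1/2}/\kappa$. We have
$$L^{-1}\le\kappa\,\tau^{1+2/N},\qquad\delta\sum_{i=0}^{i_*}2^{i(3-d)/2}\lesssim\kappa\tau.\tag{1}$$
The first inequality holds because $L^{-1}\le\kappa^4\tau$ and $\tau^{2/N}\ge n^{-1/N}\ge\kappa$. The second holds because $k^{-1/2}\le\kappa^6\tau^{3/2}$ if $d=2$ and $k^{-1/2}\le\kappa^4\tau$ if $d\ge3$.

Fix $e$ in a $1/n$-net of the unit sphere and define
$$W:=K(z)(1+z\cdot g),\qquad\Theta:=K(z)\big[(e\cdot g)z-(z\cdot e)g\big],\qquad\xi:=We+\Theta .$$
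Note that $\Theta\perp e$. The field $\xi$ differs from $K(z)(e+(e\cdot g)z)$ by $K(z)[(z\cdot g)e-(z\cdot e)g]$, which is divergence free because $K$ is radial. Hence $\int\xi\cdot D\bar u$ is the $e$-component of the vector in the lemma.

Write $t(x):=x\cdot e$ and orient each edge $xy$ so that $t(x)<t(y)$. For a function $\phi$, let $\phi_{xy}$ be its value at the midpoint. Let $G$ be the sum of $\mu_x\mu_y|u_y-u_x|$ over the edges with midpoint in $B(x_0,2L)$. By Lemma A.1(a), restricting $e$ to the net loses only $O(G/n)$. It thus suffices to prove
$$\sigma\int\xi\cdot D\bar u\le\sum_{xy}\mu_x\mu_yW_{xy}|u_y-u_x|+C\tau^2G.\tag{2}$$
The sum in (2) equals $\mathcal F+2\mathcal I$, where
$$\mathcal F:=\sum_{xy}\mu_x\mu_yW_{xy}(u_y-u_x),\qquad\mathcal I:=\sum_{xy}\mu_x\mu_yW_{xy}(u_x-u_y)_+ .$$
We will show that $\mathcal F$ matches the left side of (2) up to an error that $2\mathcal I+C\tau^2G$ absorbs.

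Fix a power of two $h\in(1/(8d),1/(4d)]$. Tile $e^\perp$ by cubes $Q$ of side $h$, and call $Q\times\mathbb R$ a *column*. The *cell* $(Q,j)$ is $Q\times[j\tau,(j+1)\tau)$, and $j$ is its *layer*. Its lower face has center $o(Q,j)$. A *box* is a set $Q\times[ih,(i+1)h)$ with $i\in\mathbb Z$. For a function $\phi$, define
$$\beta_\phi(x,Q):=\sum_y\mu_y\,\phi_{xy}\operatorname{sign}(t(x)-t(y)),\qquad F_\phi(Q,j):=\sum_{xy:\ t(x)<j\tau\le t(y)}\mu_x\mu_y\,\phi_{xy}.$$
The first sum runs over all neighbors of $x$. Both sums are restricted to edges whose midpoint lies in the column of $Q$. Let $\Phi:=F_1-\sigma h^{d-1}$. Let $\Phi^i(Q,j)$ be the average of $\Phi(\cdot,j)$ over the dyadic group of $2^{i(d-1)}$ columns that contains $Q$.

The argument has six steps.

**Step 1.** *W.o.p. the following bounds hold for all $e$ and $\tau$, and all points, cells, and boxes within distance $C/\varepsilon$ of the origin.*

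*(i) Every cell has mass of order $\tau$. Also $|\mu(S)-|S||\le\delta$ if $S$ is the intersection of a box, a block, and a half-space $\{t<j\tau\}$.*

*(ii) $|\beta_1(x,Q)|\le\delta$.*

*(iii) $|F_\phi(Q,j)|\le\delta$ for the vector-valued function $\phi(y)=y-o(Q,j)$.*

*(iv) For $0\le i\le i_*$, $|\Phi^i(Q,j)|\le\delta2^{-i(d-1)/2}$ and $|\Phi^i(Q,j+1)-\Phi^i(Q,j)|\le\tau\delta2^{-i(d-1)/2}$.*

There are polynomially many quantities to bound, and none involves $u$, $x_0$, or $g$. Part (i) follows from (C1), since $k\tau\ge\sqrt k$. Reflecting $y$ in the hyperplane $\{t=t(x)\}$ preserves the column of the midpoint. Hence $\beta_1(x,Q)$ has mean zero for each fixed $x$, and (ii) follows from the moment bound in (C3). The sum in (iii) has mean zero by point reflection in $o(Q,j)$, so (C3) gives (iii).

Next, $\mathbb EF_1=h^{d-1}\int_{|z|\le1}(z\cdot e)_+dz=\sigma h^{d-1}$, so $\Phi$ is centered and $O_*(k^{-1/2})$. Edges inside one layer cancel in the identity
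$$\Phi(Q,j+1)-\Phi(Q,j)=-\sum_{x\text{ in layer }j}\mu_x\beta_1(x,Q).$$
By (C3) with $M\asymp k\tau$ and $F=0$, this difference is $O_*(\tau k^{-1/2})$. Now (C2) gives (iv). It applies because the faces in a group span a length $O(\varepsilon/\tau)=o(1)$ in the original units and so do not wrap around the torus.

**Step 2.** *Oscillation between neighboring cells is controlled by the edges along which $u$ decreases.*

Let $\hat u$ equal the $\mu$-average of $u$ on each cell. For cells $U,U'$, let $\Delta(U,U')$ be the $\mu\otimes\mu$-average of $|u_x-u_y|$ over $U\times U'$. It satisfies the triangle inequality and bounds $|\hat u(U)-\hat u(U')|$.

For a box $\Omega$ with center $x_\Omega$, let $\Omega^*:=B(x_\Omega,C_0)$ for a large constant $C_0$. Let $G_\Omega$ and $I_\Omega$ be the sums of $\mu_x\mu_y|u_y-u_x|$ and $\mu_x\mu_y(u_x-u_y)_+$ over the edges with midpoint in $\Omega^*$. Let $D_\Omega$ be the sum of $\Delta(U,U')$ over cells $U\subset\Omega$ and cells $U'$ that equal $U$ or share a face with it. We claim that
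$$D_\Omega\lesssim G_\Omega+\tau^{-2}I_\Omega.\tag{3}$$

By Lemma A.1(b), there is a number $s_\Omega$ with
$$\sum_{x\in B(x_\Omega,3)}\mu_x|u_x-s_\Omega|\lesssim G_\Omega.\tag{4}$$
Let $Q$ be the base of $\Omega$, and let $Q'$ equal $Q$ or share a face with it. Every $x\in(Q,j)$ is joined to every $y\in(Q',j+1)$ by an edge oriented from $x$ to $y$. Averaging over these pairs gives
$$\Delta\big((Q,j),(Q',j+1)\big)=\hat u(Q',j+1)-\hat u(Q,j)+2\operatorname{avg}(u_x-u_y)_+ .$$
Add the same identity with $Q$ and $Q'$ exchanged. Multiply by weights $\chi_j\in[0,1]$ that equal one on the layers of $\Omega$ and the layer below, vanish at distance one from $\Omega$, and satisfy $|\chi_{j+1}-\chi_j|\lesssim\tau$. Then sum over $j$.

The averages contribute $O(\tau^{-2}I_\Omega)$ by (i). Summation by parts and (4) give
$$\Big|\sum_j\chi_j\big(\hat u(Q,j+1)-\hat u(Q,j)\big)\Big|\le\sum_j|\chi_j-\chi_{j-1}|\,|\hat u(Q,j)-s_\Omega|\lesssim G_\Omega,$$
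and likewise for $Q'$. This bounds the pairs in consecutive layers. Two cells in the same layer are compared through $(Q,j+1)$ by the triangle inequality. This proves (3).

To record errors, let $w:=(1-|z|^2)_+$. Set $H_\Omega:=(w(x_\Omega)+\tau^{2/N})^N$ if $\Omega^*$ meets $B(x_0,L)$, and $H_\Omega:=0$ otherwise. We have $W\asymp w^N$, $|\Theta|\lesssim w^N/L$, and $|\nabla^j\xi|\lesssim w^{N-j}/L^j$ for $j=1,2$. Also, $w$ is $(2/L)$-Lipschitz. By (1), on $\Omega^*$,
$$W\lesssim H_\Omega\lesssim W+\tau^2,\qquad|\Theta|+|\nabla\xi|\lesssim\kappa\tau H_\Omega,\qquad|\nabla^2\xi|\lesssim\kappa\tau^2H_\Omega.\tag{5}$$
Call a quantity *negligible* if it is $O\big(\kappa\tau^2\sum_\Omega H_\Omega(G_\Omega+D_\Omega)\big)$. Write $q(Q,j):=\hat u(Q,j)-\hat u(Q,j-1)$ and $W(Q,j):=W(o(Q,j))$.

**Step 3.** *Up to a negligible error, $\mathcal F=\sigma\int\xi\cdot D\hat u+\sum_{Q,j}W(Q,j)\Phi(Q,j)q(Q,j)$.*

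Consider an edge $xy$ with midpoint in the column of $Q$ and endpoints in the layers $j_x\le j_y$. Then
$$u_y-u_x=[u_y-\hat u(Q,j_y)]-[u_x-\hat u(Q,j_x)]+\sum_{j_x<j\le j_y}q(Q,j).$$
Summing over edges yields
$$\mathcal F=\sum_{x,Q}\mu_x\big(u_x-\hat u(Q,j_x)\big)\beta_W(x,Q)+\sum_{Q,j}F_W(Q,j)\,q(Q,j).$$

By (ii), (1), and (5), $|\beta_W(x,Q)|\lesssim\kappa\tau H_\Omega$ for every box $\Omega$ within distance two of $x$. For a cell $U$ in layer $j$, we have $\sum_{x\in U}\mu_x|u_x-\hat u(Q,j)|\lesssim\tau\Delta(U,(Q,j))$. Only columns within distance one of $U$ occur, and $U$ is linked to $(Q,j)$ by boundedly many neighboring cells. The first sum is therefore negligible.

For the second sum, expand $W$ to second order at $o(Q,j)$. By (iii), (1), and (5),
$$F_W(Q,j)=\sigma\int_{Q\times\{j\tau\}}W+W(Q,j)\Phi(Q,j)+O(\kappa\tau^2H_\Omega),$$
where $\Omega$ contains $(Q,j)$. After multiplication by $q(Q,j)$, the remainder is negligible and the first term sums to $\sigma\int We\cdot D\hat u$. Finally, $\int\Theta\cdot D\hat u$ involves only the lateral faces of cells, which have area $O(\tau)$. It is negligible by (5).

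**Step 4.** *The sum $\sum_{Q,j}W\Phi q$ is negligible.*

By (iv) and (1), $|\Phi^{i_*}|\le\delta\tau^{(d-1)/2}\lesssim\kappa\tau^2$. So $\sum W\Phi^{i_*}q$ is negligible.

A function with sum zero on a discrete cube of side $s$ is the divergence of a flow bounded by $Cs$ times its supremum norm. To construct the flow, use partial sums to make the function constant along the first coordinate, and repeat for the other coordinates. This construction is linear in the function.

Apply it to $\Phi^i(\cdot,j)-\Phi^{i+1}(\cdot,j)$ on each group of side $2^{i+1}$, and sum over $i<i_*$. We obtain antisymmetric functions $\Psi_j(Q,Q')$ of neighboring columns. By (iv), (1), and linearity,
$$\Phi(Q,j)-\Phi^{i_*}(Q,j)=\sum_{Q'}\Psi_j(Q,Q'),\qquad|\Psi_j|\lesssim\kappa\tau,\qquad|\Psi_{j+1}-\Psi_j|\lesssim\kappa\tau^2 .$$
By antisymmetry, $2\sum W(\Phi-\Phi^{i_*})q$ equals
$$\sum_{Q,Q',j}\Psi_j(Q,Q')\big(W(Q,j)-W(Q',j)\big)q(Q',j)+\sum_{Q,Q',j}\Psi_j(Q,Q')W(Q,j)\big(q(Q,j)-q(Q',j)\big).$$
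The first sum is negligible by (5). After summation by parts in $j$, the second becomes
$$-\sum_{Q,Q',j}\big[\Psi_{j+1}(Q,Q')W(Q,j+1)-\Psi_j(Q,Q')W(Q,j)\big]\big(\hat u(Q,j)-\hat u(Q',j)\big).$$
The bracket is $O(\kappa\tau^2H_\Omega)$, so this sum is negligible too.

**Step 5.** *The difference $\int\xi\cdot D\hat u-\int\xi\cdot D\bar u=-\int(\hat u-\bar u)\operatorname{div}\xi\,dx$ is negligible.*

Let $S$ be the intersection of a box $\Omega$ and a block. On $S$, the function $\hat u-\bar u$ depends only on the layer. Its variation in $j$ is at most $D_\Omega$, and by (4) its supremum norm is $O(G_\Omega+D_\Omega)$. Summation by parts and (i) give
$$\Big|\int_S(\hat u-\bar u)\,(dx-d\mu)\Big|\lesssim\delta\,(G_\Omega+D_\Omega).$$
On $S$, the function $\operatorname{div}\xi$ has size $O(\kappa\tau H_\Omega)$ and oscillation $O(\kappa\tau^2H_\Omega)$. Since $\delta\lesssim\tau$, replacing $dx$ by $d\mu$ causes a negligible error.

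Now write $\hat u-\bar u=(\hat u-u)+(u-\bar u)$. The first term has $\mu$-mean zero on each cell, and the second has $\mu$-mean zero on each block. Only the oscillation of $\operatorname{div}\xi$ contributes, and by (4) the result is negligible.

**Step 6.** *Inequality (2) holds.*

The sets $\Omega^*$ have bounded overlap, and those with $H_\Omega>0$ lie in $B(x_0,2L)$. Steps 3–5, (3), and (5) give
$$\Big|\mathcal F-\sigma\int\xi\cdot D\bar u\Big|\lesssim\kappa\sum_\Omega H_\Omega(\tau^2G_\Omega+I_\Omega)\lesssim\kappa\,\mathcal I+\tau^2G .$$
Since $\kappa\to0$, this proves (2). ∎

### A.4 Geometry of Optimal Graph Partitions

We work on the events of Lemmas A.1 and A.3. Let $A$ minimize $J_n$. Write $\bar u_a$ and $\gamma_a$ for the block average and the cut measure of $1_{A_a}$, and put $\gamma:=\sum_a\gamma_a$.

Comparison with a partition into slabs gives $J_n^*\lesssim1$. By Lemma A.1(c), it follows that $f_a:=1/V_n(A_a)\asymp1$ and $\gamma(\mathbb T)\lesssim1$. If $A'$ is obtained from $A$ by relabeling $tn$ points, then
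$$\sum_af_aP_n(A_a)\le\sum_af_aP_n(A_a')+Ct.\tag{6}$$
Indeed, the left side equals $J_n^*\lesssim1$, so we may assume that $t$ is small and the sum on the right is bounded. Then $J_n^*\le J_n(A')\le(1+Ct)\sum_af_aP_n(A_a')$. In (6), an edge between different labels $a$ and $b$ has weight $f_a+f_b$.

**Lemma A.4.** *There are $c_0,r_1>0$ such that the following holds for every $x\in\mathbb T$.*

*(a) $\gamma(B(x,r))\lesssim r^{d-1}$ for $r\ge\varepsilon$.*

*(b) Let $\varepsilon\log^2n\le r\le r_1$, and let $a,b$ be labels, possibly equal. If at most $c_0nr^d$ points of $B(x,r)$ have a label outside $\{a,b\}$, then no point of $B(x,r/2)$ does.*

*Proof.* For (a), we may assume that $r$ is small. Give all points of $B(x,r+\varepsilon)$ the same label. Every newly cut edge crosses the boundary of this ball, and there are $O(nkr^{d-1}\varepsilon)$ such edges. Now apply (6).

For (b), let $S_s$ be the set of points of $B(x,s)$ with a label outside $\{a,b\}$, and let $t(s):=\#S_s/n$. Give all of $S_s$ the label $a$ with probability $f_b/(f_a+f_b)$, and the label $b$ otherwise.

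An edge from a point of $S_s$ with label $a'$ to a point with label $a$ had weight $f_{a'}+f_a$. Its expected weight is now at most $f_a$. The same holds with $b$ in place of $a$. Edges inside $S_s$ are now uncut. All other edges leaving $S_s$ end in $S_{s+\varepsilon}\setminus S_s$. Averaging (6) therefore gives
$$P_n(S_s)\lesssim\varepsilon^{-1}\big(t(s+\varepsilon)-t(s)\big)+t(s).$$
For small $r_1$, Lemma A.1(c) absorbs the last term, and
$$t(s+\varepsilon)\ge t(s)\big(1+c\min\{1,\varepsilon\,t(s)^{-1/d}\}\big).$$
If $t(r/2)\ge1/n$, then $t$ reaches $\varepsilon^d$ within $O(\log n)$ steps of length $\varepsilon$. After that, $t^{1/d}$ grows by at least $c\varepsilon$ in each step. Hence $t(r)\gtrsim r^d$, which contradicts the hypothesis if $c_0$ is small. ∎

The next lemma is a form of Almgren's stratification argument. We include a proof for our weighted setting.

**Lemma A.5.** *Let $f_1,\dots,f_m>0$ and $c_1>0$. Suppose that a partition $E$ of $\mathbb R^d$ minimizes the weighted perimeter $\lambda:=\sum_af_a|D1_{E_a}|$ under compactly supported changes. Let $\Sigma$ be the closed set of points $y$ such that $|B(y,s)\setminus(E_a\cup E_b)|\ge c_1s^d$ for all $s\le1$ and all $a,b$. Then $\mathcal H^{d-2+\eta}(\Sigma)=0$.*

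*Proof.* Minimality under diffeomorphisms makes $\lambda$ the mass of a stationary rectifiable varifold of dimension $d-1$. Let $\nu$ be its unit normal. The monotonicity formula (Simon 1983, Section 17) states that, for $0<s'<s$,
$$\frac{\lambda(B(y,s))}{s^{d-1}}-\frac{\lambda(B(y,s'))}{s'^{\,d-1}}=\int_{B(y,s)\setminus B(y,s')}\frac{((x-y)\cdot\nu)^2}{|x-y|^{d+1}}\,d\lambda(x).$$
The integrand is thus integrable near every $y$. Let $\Sigma_j$ consist of the $y\in\Sigma$ for which its integral over $B(y,2/j)$ is at most $\beta$. For any $\beta>0$, we have $\Sigma=\bigcup_j\Sigma_j$.

Fix a small $h>0$. We claim that, if $\beta$ is small enough, then for all $y_0\in\Sigma_j$ and $s\le1/j$ the set $\Sigma_j\cap B(y_0,s)$ lies within distance $hs$ of an affine plane of dimension $d-2$.

Otherwise, this set contains points $y_1,\dots,y_{d-1}$ such that $y_i$ is at distance at least $hs$ from the affine span of $y_0,\dots,y_{i-1}$. Let $H$ be the hyperplane through $y_0,\dots,y_{d-1}$, and let $\nu_H$ be the component of $\nu$ parallel to $H$. For $0\le i\le d-1$,
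$$\int_{B(y_0,s)}((x-y_i)\cdot\nu)^2d\lambda\le\beta(2s)^{d+1}.$$
Taking differences of the linear forms gives $\int_{B(y_0,s)}|\nu_H|^2d\lambda\le C_h\beta s^{d-1}$. On this ball, $\operatorname{dist}(x,H)\le|(x-y_0)\cdot\nu|+2s|\nu_H|$. Hence
$$\int_{B(y_0,s)}\operatorname{dist}(x,H)^2d\lambda\le C_h\beta s^{d+1}.$$
Remove from the ball a slab around $H$ of fixed relative width and volume at most $c_1s^d/2$. Each of the two remaining caps has $\lambda$-measure $O(C_h\beta s^{d-1})$. By the Poincaré inequality, one label fills each cap up to a volume $O(C_h\beta s^d)$. For small $\beta$, this contradicts $y_0\in\Sigma$.

By the claim, $\Sigma_j\cap B(y_0,s)$ is covered by $Ch^{2-d}$ balls of radius $hs$ centered in $\Sigma_j$. Choose $h$ with $Ch^\eta\le1/2$ and iterate. This gives $\mathcal H^{d-2+\eta}(\Sigma_j)=0$. ∎

Let $R(x)$ be the smaller of one and the distance from $x$ to the third nearest cluster of $A$. If $m=2$, let $R\equiv1$. The function $R$ is 1-Lipschitz. Put $r_0:=n^{2\eta}\varepsilon$, and note that $r_0=o(\sqrt\varepsilon)$.

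**Lemma A.6.** *For $r_0\le s\le1$, the set $\{R\le s\}$ is covered by $Cs^{2-d-\eta}$ balls of radius $s$.*

*Proof.* Let $q:=d-2+\eta$. We claim that there is $\theta>0$ such that the following holds for $n\ge1/\theta$, $r\in[r_0,\theta]$, and $x\in\mathbb T$:

> The set $\{R\le\theta r\}\cap B(x,r)$ is covered by balls whose radii $s_i$ lie in $[\theta r,r/2]$ and satisfy $\sum_is_i^q\le r^q$.

The claim implies the lemma. We may assume $s\le\theta$. Cover $\mathbb T$ by balls of radius $\theta$, and repeatedly apply the claim to each ball of radius at least $s/\theta$. We end with a cover of $\{R\le s\}$ by balls with radii in $[s,s/\theta)$ whose $q$-th powers have a bounded sum.

Suppose that the claim fails. Take a counterexample for each $\theta=1/j$, so that $n\to\infty$ and $r\to0$. Rescale so that $B(x,r)$ becomes the unit ball, and multiply the cut measures by $r^{1-d}$. Write $B_s$ for the rescaled ball of radius $s$ about the origin. We pass to subsequences freely, so that the weights $f_a$ converge.

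**Step 1.** *The functions $\bar u_a$ converge in $L^1_{\rm loc}$ to the indicators of a partition $E$ of $\mathbb R^d$, and $\liminf\gamma_a(B_s)\ge|D1_{E_a}|(B_s)$ for all $s$.*

By Lemmas A.1(a) and A.4(a), the $\bar u_a$ have locally bounded variation, uniformly along the sequence, and $\int_{B_s}\bar u_a(1-\bar u_a)=O(\varepsilon/r)\to0$. They sum to one, which gives the first statement.

For the second, apply Lemma A.3 with $g=0$ and $\ell=n^\eta\varepsilon=o(r)$, and integrate over $x_0\in B_{s'}$ with $s'<s$. The mollification of $\bar u_a$ at scale $\ell$ then has total variation at most $(1+o(1))\gamma_a(B_s)$ in $B_{s'}$. It converges to $1_{E_a}$. Use lower semicontinuity and let $s'\uparrow s$.

**Step 2.** *The partition $E$ satisfies the hypothesis of Lemma A.5.*

Let $E'$ be a partition of locally finite perimeter that equals $E$ outside $B_M$. Give each sample point the $E'$-label of an independent uniform location in its fine cube. Let $\gamma_a'$ be the resulting cut measures.

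In the original units, the sum of $1/(n\rho)$ over the points of a fine cube is $1+o(1)$ times its volume. The locations of adjacent points are within distance $(1+o(1))\varepsilon$. We also have the translation inequality
$$\int_{B_s}|1_{E'_a}(y+z)-1_{E'_a}(y)|\,dy\le|z\cdot D1_{E'_a}|(B_{s+|z|}).$$
Integrating it over $z$ gives $\mathbb E\gamma'_a(B_s)\le(1+o(1))|D1_{E'_a}|(B_{s+o(1)})$.

Choose $s$ uniformly in $(M+1,M+2)$. Use the new labels inside $B_s$ and the old labels outside. An edge that crosses $\partial B_s$ can gain weight only if its inner endpoint changes label. By Step 1 and Lemma A.1(a), the two labelings differ at $o(nr^d)$ points of $B_{M+3}\setminus B_{M+1/2}$ in expectation. Each point has $O(k)$ edges, and each edge crosses $\partial B_s$ with probability $O(\varepsilon/r)$. The crossing edges therefore add $o(r^{d-1})$ to the expected cost in the original units.

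The term $Ct$ in (6) is $O(r^d)$, and $\rho$ is asymptotically constant on $B_{M+3}$. Taking expectations in (6) and passing to the limit, we obtain
$$\int_{M+1}^{M+2}\sum_af_a|D1_{E_a}|(B_s)\,ds\le\int_{M+1}^{M+2}\sum_af_a|D1_{E'_a}|(B_s)\,ds .$$
Since $E=E'$ outside $B_M$, this is the required minimality.

**Step 3.** *The claim holds for large $j$.*

Apply Lemma A.5 with $c_1$ a small multiple of $c_0$. Cover the compact set $\Sigma\cap\bar B_1$ by finitely many open balls with radii $s_i\le1/2$ and $\sum_is_i^q\le1$. The rest of $\bar B_1$ is covered by finitely many balls $B(y,s/4)$, each satisfying $|B(y,s)\setminus(E_a\cup E_b)|<c_1s^d$ for some $a,b$.

For large $j$, Step 1 and Lemma A.4(b) show that each $B(y,s/2)$ contains at most two labels of $A$. Thus $R\ge sr/4$ on $B(y,s/4)$. Once $1/j$ is smaller than all the numbers $s_i$ and $s/4$, the first family of balls is a cover as in the claim. This is a contradiction. ∎

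## B Proofs

### B.1 Proof of Lemma 1

Put $f_a:=1/V(E_a)$. The argument for (6) shows that
$$\sum_af_aP(E_a)\le\sum_af_aP(E'_a)+Ct\tag{7}$$
if $E'$ differs from $E$ on a set of volume $t$. Filling $B(x,r)$ with one label gives (a).

For (b), let $S_s:=B(x,s)\setminus(E_a\cup E_b)$ and $t(s):=|S_s|$. For almost every $s$, the part of $\partial^*S_s$ on the sphere has area $t'(s)$. The random relabeling in the proof of Lemma A.4(b) and (7) then give $P(S_s)\lesssim t'(s)+t(s)$. By the isoperimetric inequality, $t'\ge ct^{1-1/d}$ for $s\le r_1$. Hence $t(r/2)>0$ implies $t(r)\gtrsim r^d$.

For (c), replace $E_a$ by the set of points that have a neighborhood contained in $E_a$ up to a null set. By (b) with $a=b$, this open set contains every point at which $E_a$ has density one. So no cluster has density one at a point of $\Gamma$, and $\Gamma$ is the union of the essential boundaries. By Federer's theorem, these agree with the reduced boundaries up to $\mathcal H^{d-1}$-null sets.

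For $x\in\Gamma$, part (b) and the relative isoperimetric inequality show that $B(x,r)$ contains perimeter at least $cr^{d-1}$. A maximal separated subset of $\Gamma$ gives the cover. ∎

### B.2 Proof of Proposition 1

Let $M_E(x,y)$ be the number of points of $\partial^*E$ on the segment from $x$ to $y$, and let $\nu$ be the normal of $\partial^*E$. The area formula gives
$$\iint_{|x-y|\le\varepsilon}M_E(x,y)\rho(x)\rho(y)\,dx\,dy=\int_{|z|\le\varepsilon}\int_{\partial^*E}|z\cdot\nu(w)|\int_0^1\rho(w-sz)\rho(w+(1-s)z)\,ds\,d\mathcal H^{d-1}(w)\,dz .$$
The innermost integral is $\rho(w)^2+O(\varepsilon^2)$, because $\int_0^1(1-2s)\,ds=0$. The right side is therefore $2\sigma\varepsilon^{d+1}(1+O(\varepsilon^2))P(E)$. By slicing, $M_E(x,y)\ge|1_E(x)-1_E(y)|$ almost everywhere. This proves the first statement.

For the second, let $B$ be a ball of radius $\varepsilon/2$ centered in $\Gamma_3$. Call $(x,y,s)\in B\times B\times(0,1)$ *bad* if the label of $(1-s)x+sy$ differs from the labels of both $x$ and $y$. We claim that the bad triples have measure at least $c\varepsilon^{2d}$.

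Suppose not, and rescale a sequence of counterexamples to the unit ball. By Lemma 1(a), a subsequence converges in $L^1$ to a partition whose bad triples form a null set. By Lemma 1(b), at least three of its clusters have positive measure.

Let $S$ be any union of these clusters. By continuity in $s$, for every $s\in(0,1)$ we have $(1-s)x+sy\in S$ for almost all $(x,y)\in S\times S$. If $x,y$ are density points of $S$, the convolution of $1_{(1-s)S}$ and $1_{sS}$ is positive near $(1-s)x+sy$. That point is therefore a density point of $S$ too. So $S$ is convex up to a null set.

Each cluster and its complement are thus convex, which makes each cluster a cap cut off by a hyperplane. Two disjoint caps with a convex union fill the ball. This leaves no room for a third cluster and proves the claim.

For almost every bad triple with intermediate label $a$, we have $M_{E_a}(x,y)\ge2$ and $1_{E_a}(x)=1_{E_a}(y)$. Since $\mathcal H^{d-2}(\Gamma_3)>0$, there are at least $c\varepsilon^{2-d}$ disjoint balls $B$ as above. Hence
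$$\sum_a\frac{P_\varepsilon(E_a)}{V(E_a)}\le(1+C\varepsilon^2)J^*-c\,\varepsilon^{2-d}\varepsilon^{2d}\varepsilon^{-d-1}\le J^*-\frac{c\varepsilon}2 .\qquad∎$$

### B.3 Proof of Proposition 2

Consider the partition $D$ given by $D_1:=\{0<x_1<1/m\}$ and
$$D_a:=\Big\{\frac1m<x_1<1,\ \frac{a-2}{m-1}<x_2<\frac{a-1}{m-1}\Big\},\qquad2\le a\le m .$$
Its parts are connected and have volume $1/m$. Choose smooth functions $\phi_j:\mathbb T\to[1,j]$ that equal one on $\bigcup_a\partial D_a$ and equal $j$ at distance more than $1/j$ from this set. Let $\rho_j:=\phi_j/\int\phi_j$. Then $\rho_j\le1+o(1)$ and $\rho_j\to1$ almost everywhere.

Let $E^j$ be optimal for $\rho_j$, with interface $\Gamma^j$ and junction set $\Gamma_3^j$. Comparison with $D$ gives
$$\sum_a\frac{\int_{\partial^*E^j_a}\phi_j^2\,d\mathcal H^{d-1}}{\int_{E_a^j}\rho_j^p}\le m\sum_a\mathcal H^{d-1}(\partial D_a)+o(1).$$
The clusters therefore have bounded perimeters and, by the isoperimetric inequality, volumes bounded below. A subsequence converges in $L^1$. Since $\phi_j\to\infty$ locally uniformly in each $D_a$, the limit has no interface inside any $D_a$. It has $m$ clusters of positive volume, so it equals $D$ after a permutation of labels.

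The display and lower semicontinuity now show that the total interface areas converge as well. In the $(x_1,x_2)$-plane, let $S$ be a closed disc of small radius $s_0$ about the point $(1/m,1/(m-1))$, where $D_1,D_2,D_3$ meet. Lower semicontinuity outside $S\times\mathbb T^{d-2}$ yields
$$\mathcal H^{d-1}\big(\Gamma^j\cap(S\times\mathbb T^{d-2})\big)\le3s_0+o(1).\tag{8}$$

Suppose that $\mathcal H^{d-2}(\Gamma_3^j)=0$ for all $j$. Then almost every disc $S\times\{y\}$ misses $\Gamma_3^j$. Consider the concentric circles in these discs, indexed by $(s,y)\in(0,s_0)\times\mathbb T^{d-2}$. By $L^1$ convergence, all but a set of measure $o(1)$ of them meet each of $E_1^j$, $E_2^j$, and $E_3^j$.

If such a circle has at most three points of $\Gamma^j$, it consists of three arcs, one in each of these clusters. By Sperner's lemma, three closed sets that cover a triangle and each contain a different side have a common point. Applied to the closures of $E_1^j$, $E_2^j$, and $\bigcup_{a\ge3}E_a^j$, this produces a point of $\Gamma_3^j$ in the disc.

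Hence all but a set of measure $o(1)$ of the circles contain at least four points of $\Gamma^j$. The map to $(s,y)$ is 1-Lipschitz, so the area formula bounds the left side of (8) below by $4s_0-o(1)$. This is a contradiction, and Assumption 2 holds for some $\rho_j$. ∎

### B.4 Proof of Theorem 1

Put $\mathcal E:=n^{3\eta}(\varepsilon+\omega)$, which tends to zero. Since $\eta$ is arbitrarily small, it suffices to prove the theorem with error $C\mathcal E$.

**Step 1.** *W.o.p. $J_n^*\le J^*+o(\varepsilon+\omega)$.*

Restrict a minimizer of $J$ to $\mathcal X$. Then use Lemma 1(c), Lemma A.2, and the first part of Proposition 1.

We now work on this event and those of Section A.4. Let $A$ minimize $J_n$, and define
$$r(x):=\max\{R(x),r_0\},\qquad\ell(x):=\sqrt{\varepsilon r(x)},\qquad v_a(x):=\int K(z)\,\bar u_a(x+\ell(x)z)\,dz .$$
The functions $v_a$ are Lipschitz and nonnegative, and they sum to one. Also,
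$$n^\eta\varepsilon\le\ell\le\sqrt\varepsilon,\qquad|\ell(x)-\ell(y)|\le\frac{\varepsilon|x-y|}{\ell(x)+\ell(y)}.\tag{9}$$

**Step 2.** *$\int\rho^2|\nabla v_a|\le P_n(A_a)+C\mathcal E$.*

For almost every $x$, the chain rule gives, with $z=(y-x)/\ell(x)$,
$$\nabla v_a(x)=\ell(x)^{-d}\int K(z)\big(\mathrm{Id}+\nabla\ell(x)z^\top\big)D\bar u_a(dy).$$
By (9), Lemma A.3 applies with $g=\nabla\ell(x)$. Multiply its bound by $\rho(x)^2\ell(x)^{-d}$ and integrate over $x$.

Consider the main term for a fixed $y$. The Lipschitz constant of $\ell$ is at most $n^{-\eta}$. So for each $|z|\le1$ the equation $x=y-\ell(x)z$ has a unique solution $x(z)$. The map $x\mapsto z$ has Jacobian $\ell(x)^{-d}(1+z\cdot\nabla\ell(x))$. By (9), $x(z)=y-\ell(y)z+O(\varepsilon)$. Since $K$ is even and $\ell^2\le\varepsilon$,
$$\int\rho(x)^2\ell(x)^{-d}K(z)\big(1+z\cdot\nabla\ell(x)\big)dx=\int K(z)\rho(x(z))^2dz=\rho(y)^2+O(\varepsilon).$$
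The main term therefore contributes $P_n(A_a)+O(\varepsilon)$.

If $|x-y|\le2\ell(x)$, then $\ell(x)\asymp\ell(y)$ by (9). Hence the error term contributes at most $Cn^\eta\int(\omega+\varepsilon/r)\,d\gamma$. Lemmas A.4(a) and A.6 give $\gamma(\{r\le s\})\lesssim s^{1-\eta}$ for $r_0\le s\le1$. Summing over dyadic $s$, we obtain $\int r^{-1}d\gamma\lesssim r_0^{-\eta}\le n^\eta$. This proves the step.

**Step 3.** *$\int v_a\rho^p=V_n(A_a)+O(\varepsilon)$.*

For a smooth function $\phi$,
$$\iint K(z)\big[\phi(x+\ell(x)z)-\phi(x)\big]\rho(x)^p\,dx\,dz=\int_0^1\!\!\iint K(z)\,\rho(x)^p\ell(x)\,z\cdot\nabla\phi(x+s\ell(x)z)\,dx\,dz\,ds .$$
Substitute $y=x+s\ell(x)z$. By (9),
$$\frac{\rho(x)^p\ell(x)}{1+sz\cdot\nabla\ell(x)}=\rho(y)^p\ell(y)+O(\varepsilon).$$
The leading term integrates to zero, because $\int zK(z)dz=0$. The remainder is $O(\varepsilon\int|\nabla\phi|)$. By approximation, the same bound holds for $\phi=\bar u_a$. Parts (a) and (d) of Lemma A.1 complete the step.

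**Step 4.** *Rounding $v$ gives a random partition $E$ that agrees with $A$ at all but $Cn\sqrt\varepsilon$ sample points and satisfies (10) and (11) below.*

By Lemma A.6, we can cover $\{R\le r_0\}$ by $Cr_0^{2-d-\eta}$ closed balls of radius $r_0$, each of which meets this set. Their union $Z$ satisfies $|Z|+\mathcal H^{d-1}(\partial Z)\lesssim r_0^{1-\eta}\le\mathcal E$. Outside $Z$ we have $\ell+\varepsilon<R/2$. So every $x\notin Z$ has a neighborhood on which all but at most two of the $v_a$ vanish.

For $a<b$, let $U_{ab}:=\{v_a>0,\ v_b>0\}\setminus Z$. These open sets are disjoint. Draw independent thresholds $\theta_{ab}$, uniform on $(0,1)$, and define $E$ as follows.

- On $U_{ab}$, use the label $a$ where $v_a>\theta_{ab}$ and the label $b$ elsewhere.
- On $Z$, use the label 1.
- At any other point, use the label $a$ for which $v_a=1$.

Let $P_{ab}=P_{ba}$ be the $\rho^2$-weighted perimeter of $\{v_a>\theta_{ab}\}$ in $U_{ab}$. It depends only on $\theta_{ab}$. Put $\tilde P_a:=\sum_{b\ne a}P_{ab}$. Outside $Z$, each interface of $E$ lies in a level set $\{v_a=\theta_{ab}\}\cap U_{ab}$. The coarea formula and Step 2 thus give
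$$P(E_a)\le\tilde P_a+C\mathcal E,\qquad\mathbb E_\theta\tilde P_a\le\int\rho^2|\nabla v_a|\le P_n(A_a)+C\mathcal E.\tag{10}$$

Let $Y$ be the set of $x$ such that $B(x,2\sqrt\varepsilon)$ contains at least two labels of $A$. It contains $Z$. For $x\in Y$, Lemma A.4(b) with equal labels and Lemma A.1(b) give $\gamma(B(x,C\sqrt\varepsilon))\gtrsim\varepsilon^{(d-1)/2}$. Since $\gamma(\mathbb T)\lesssim1$, the set $Y$ is covered by $C\varepsilon^{(1-d)/2}$ balls of radius $\sqrt\varepsilon$. It thus has volume $O(\sqrt\varepsilon)$ and holds $O(n\sqrt\varepsilon)$ sample points.

Outside $Y$, the partitions $E$ and $A$ agree and $1_{E_a}=v_a$. Outside $Z$, we have $\mathbb E_\theta1_{E_a}=v_a$. By Step 3, $V(E_a)-V_n(A_a)$ is therefore always $O(\sqrt\varepsilon)$, and its mean is $O(\mathcal E)$. A Taylor expansion gives
$$\frac1{V(E_a)}=f_a+\zeta_a,\qquad|\zeta_a|\lesssim\sqrt\varepsilon,\qquad|\mathbb E_\theta\zeta_a|\lesssim\mathcal E.\tag{11}$$

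**Step 5.** *$\mathbb E_\theta J(E)\le J_n^*+C\mathcal E$.*

By (10) and (11),
$$J^*\le J(E)\le\sum_a(f_a+\zeta_a)\tilde P_a+C\mathcal E.\tag{12}$$
It remains to bound the correlation between $\zeta_a$ and $\tilde P_a$. By (12), $\sum_af_a\tilde P_a\ge J^*-C(\sqrt\varepsilon+\mathcal E)$ almost surely. By (10) and Step 1, the mean of this sum is at most $J^*+C\mathcal E$. Therefore, almost surely,
$$\sum_{a<b}(f_a+f_b)\big(P_{ab}-\mathbb E_\theta P_{ab}\big)\ge-C(\sqrt\varepsilon+\mathcal E).$$
The summands are independent and centered. Averaging over all thresholds but one shows that each summand obeys the same lower bound. A centered variable that is at least $-s$ has mean absolute value at most $2s$. Hence $\mathbb E_\theta|\tilde P_a-\mathbb E_\theta\tilde P_a|\lesssim\sqrt\varepsilon+\mathcal E$, and (11) gives
$$\mathbb E_\theta[\zeta_a\tilde P_a]\lesssim\mathcal E+\sqrt\varepsilon\,(\sqrt\varepsilon+\mathcal E)\lesssim\mathcal E .$$
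Taking expectations in (12) proves the step.

Some choice of thresholds now satisfies $J^*\le J(E)\le J_n^*+C\mathcal E$. Together with Steps 1 and 4, this proves both statements of the theorem. ∎

### B.5 Proof of Theorem 2

Fix a minimizer $E$ of $J$. At $\mathcal H^{d-1}$-almost every point of $\Gamma$, two clusters have density $1/2$. By Lemma 1(b), there is a ball $B$ centered at such a point that meets only these two clusters, say $E_a$ and $E_b$. We improve the restriction of $E$ to $\mathcal X$ inside $B$.

**Step 1.** *If $d\ge3$, then w.o.p. $J_n^*\le J^*-ck^{-1}+C\varepsilon$.*

The function
$$\phi(x):=\varepsilon^{-d}\int_{B(x,\varepsilon)}(1_{E_b}-1_{E_a})\rho$$
is $(C/\varepsilon)$-Lipschitz. Choose a cylinder, compactly contained in $B$, with one closed end face in $E_a$ and the other in $E_b$. Then $\phi$ changes sign along every segment of the cylinder parallel to its axis. On each segment, take the interval of length $c\varepsilon k^{-1/2}$ that starts at the first zero of $\phi$. On these intervals, $|\phi|\le k^{-1/2}$.

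At least half of their union lies in one cluster, say $E_a$. Call this part $S$. It has volume of order $\varepsilon k^{-1/2}$, and its intersection with any block has volume $O(\sqrt k/n)$.

For $x\in S$, let $Y_x$ be the number of neighbors of $x$ in $E_b$ minus the number in $E_a$. This is a difference of independent Poisson variables. Its mean is at most $\sqrt k$ in absolute value, and its variance is of order $k$. The normal approximation gives $\mathbb E(Y_x)_+\gtrsim\sqrt k$.

Move every sample point of $S$ with $Y_x>0$ to cluster $b$. Edges between two moved points stay uncut. The number of cut edges thus falls by at least $\sum_{x\in\mathcal X\cap S}(Y_x)_+$. By Mecke's formula, this sum has mean at least $cn\varepsilon$. By (C3) with $M\asymp\sqrt k$, each block contributes $O_*(k)$. By (C2), the fluctuation of the sum is $O_*(k\varepsilon^{-d/2})=O_*(n\varepsilon^{d/2})$. Since $d\ge3$, the sum is w.o.p. at least $cn\varepsilon/2$.

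The cuts of clusters $a$ and $b$ therefore fall by at least a constant times $n\varepsilon/(n^2\varepsilon^{d+1})=k^{-1}$. W.o.p. their volumes change by $O(\varepsilon)$. Lemma A.2 and Proposition 1 complete the step.

**Step 2.** *If $d=2$, then w.o.p. $J_n^*\le J^*-ck^{-2/3}+C\varepsilon$.*

We may assume $k^{-2/3}\ge\varepsilon$. Otherwise the bound follows from Step 1 of Section B.4.

By (7) and Lemma 1(a), a change of $E_a$ inside a small ball of radius $r$ in $B$ lowers its unweighted perimeter by at most $Cr^2$. A planar set with this property has a $C^1$ boundary (Tamanini 1982). After a rotation, there is thus a fixed rectangle in $B$ in which $\Gamma$ is the graph of a function $\phi$ with $|\phi'|\le1/10$, and $E_a$ lies below the graph.

Let $L:=\Lambda k^{1/3}$ for a large constant $\Lambda$. The constants below do not depend on $\Lambda$. Choose $M\asymp1/(L\varepsilon)$ intervals of length $3L\varepsilon$ in the domain of $\phi$, separated by gaps of length $5\varepsilon$. Note that $M\gtrsim\Lambda^{-1}\varepsilon^{-1/2}$. Let $\psi$ vanish outside the intervals, equal $2\varepsilon$ on their middle thirds, and be linear on the other thirds.

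Let $E^\pm$ be the partitions in which $\phi$ is replaced by $\phi\pm\psi$. The terms linear in $\psi'$ cancel in the sum of the two arc lengths. Hence
$$\tfrac12\big(P(E_a^+)+P(E_a^-)\big)\le P(E_a)+C(L^{-2}+\varepsilon),\tag{13}$$
and likewise for $b$.

Let $D_i$ be the change in the number of cut edges when the sign on the $i$-th interval switches from $-$ to $+$. Because of the gaps, the $D_i$ are independent, and each is unaffected by the other signs. Choose the better sign on each interval. The resulting number of cut edges is the average of the numbers for $E^+$ and $E^-$, minus $\frac12\sum_i|D_i|$.

To bound $|D_i|$ from below, shorten the middle third of the $i$-th interval by $\varepsilon$ at each end. Let $S_i$ be the strip of height $\varepsilon/10$ over it, directly under the graph of $\phi+\psi$. No edge at a point of $S_i$ is cut by $E^-$. Conditionally on the points outside $S_i$, we therefore have
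$$D_i=\text{constant}+\sum_{x\in\mathcal X\cap S_i}Y_x,$$
where $Y_x$ is now the number of neighbors of $x$ in $E_b^+$. With probability at least $1/2$, the points outside $S_i$ are such that $Y_x\ge ck$ for all $x\in S_i$.

Generate $\mathcal X\cap S_i$ as an initial segment of an i.i.d. sequence, with a Poisson length whose mean is of order $kL$. Condition on the sequence. Each additional point raises $D_i$ by at least $ck$, and each length has probability at most $C(kL)^{-1/2}$. It follows that $|D_i|\ge c'k\sqrt{kL}$ with probability at least $1/4$, for a small constant $c'$.

By the Chernoff bound, w.o.p.
$$\frac1{n^2\varepsilon^3}\sum_i|D_i|\gtrsim\frac{Mk\sqrt{kL}}{n^2\varepsilon^3}\asymp(kL)^{-1/2}.$$
Apply Lemma A.2 and Proposition 1 to $E^\pm$ and use (13). The new cut of cluster $a$ is at most
$$P(E_a)+\big(C\Lambda^{-2}-c\Lambda^{-1/2}+o(1)\big)k^{-2/3}+C\varepsilon,$$
and likewise for $b$. Only points within $2\varepsilon$ of the graph of $\phi$ change label, so the volumes change by $O(\varepsilon)$. Taking $\Lambda$ large proves the step.

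**Step 3.** *Under Assumption 2, w.o.p. $J^*-J_n^*\gtrsim\varepsilon+\omega$.*

Steps 1 and 2 give $J^*-J_n^*\ge c\,\omega-C\varepsilon$, which is the first statement of the theorem. Proposition 1 and Lemma A.2 give $J^*-J_n^*\ge c\varepsilon-o(\varepsilon+\omega)$. Adding a small multiple of the first inequality to the second proves the second statement. ∎
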